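# A Square-Root Law for Mutual Learning in Long-Tailed Diffusion Models with Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual learning trains one score network per class and pulls each network towards teachers drawn from a distribution $Q$. The work that introduced this game for long-tailed generation [1] leaves open how $Q$ affects the worst-class sampling error. We determine what tuning $Q$ can achieve for Gaussian classes with identity covariance and networks that learn an intercept at each noise level. Each class may have its own teacher distribution and regularization weight, and the shared weighting schedule is arbitrary. These choices may depend on the true distributions, but not on the samples.

Let $R_{\rm sep}$ and $R_{\rm dist}$ be the worst-class KL errors of separate training and of optimal distillation from frozen teachers. The best Nash equilibrium has error at most $2\sqrt{R_{\rm sep}R_{\rm dist}}$, and both the exponent and the constant $2$ are optimal. When the class means depend twice differentiably on $D$ attributes on a grid, we find the exact rate of the best equilibrium. It is minimax optimal if and only if $D\le3$. The lower bounds extend, in a local large-sample limit, to random-feature networks with a skip connection and intercepts. Finally, letting the teachers change with the noise level recovers $R_{\rm dist}$ up to a logarithmic factor.

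## 1 Introduction

A rare class has too few samples to train a good generator, so it has to borrow from related classes. In [1], borrowing is organized as a game. Each class minimizes its denoising loss plus $\beta$ times its disagreement with teachers drawn from $Q$, and training seeks a Nash equilibrium. The worst-class bound of [1] takes $Q$ uniform and treats the mutual term as a cost of order $\beta$. Its authors ask about the effect of $Q$, about better weighting schedules, and about whether head classes keep their accuracy.

These questions lead to a more basic one: *if every class is given the best possible teachers, is the equilibrium as accurate as ordinary distillation?*

In general it is not, because every teacher is also a student. A tail class must rely heavily on its teachers to suppress its own noise. They must do the same, and bias accumulates along the resulting chains. We show that no choice of fixed teachers avoids this, and we compute its cost.

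We use Gaussian classes with identity covariance, as in the main experiment of [1], and networks with a trainable intercept at each noise level. Hyperparameters do not depend on the samples. Our main results are the following.

1. **A square-root law.** Some equilibrium always has worst-class error at most $2\sqrt{R_{\rm sep}R_{\rm dist}}$. With constant $4$, one can also ensure that no class does worse than under separate training (Theorem 1). For every power-law profile of class sizes, there are instances on which no choice of teachers, weights and shared schedule improves the constant $2$ by more than an arbitrarily small amount (Theorem 2).

2. **A critical dimension.** Suppose $K$ classes depend twice differentiably on $D$ attributes, and tail classes have about $n\le K^{4/D}$ samples. The minimax rate is $(nK)^{-4/(D+4)}$. The best equilibrium attains it for $D\le3$, loses the square root of a logarithm for $D=4$, and has rate $n^{-1/2}K^{-2/D}$ for $D\ge5$ (Theorem 3).

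3. **A remedy.** The reverse diffusion averages the networks over noise levels. If classes take turns as teachers at different levels, the error is within a logarithmic factor of $R_{\rm dist}$ (Theorem 4).

## 2 Related Works

**Long-Tailed Diffusion Models.** Qin et al. [2] introduced a regularizer that couples the scores of different classes. The game formulation is from [1]. Nicoletti et al. [3] study how imbalance affects the learning dynamics of diffusion models. Our subject is the statistical accuracy of the equilibrium after its hyperparameters have been optimized.

**Mutual Learning and Distillation.** Distillation [4] uses frozen teachers, while deep mutual learning [5] trains all networks together. Convergence of peer-to-peer distillation is studied in [6]. At a single noise level, our equilibrium has the form of the Friedkin–Johnsen model [7] and of model propagation [8]. Bindel, Kleinberg and Oren [9] bound the price of anarchy of that model in terms of the players' own losses. We measure error against the true distributions and optimize over the network.

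**Laplacian Smoothing.** The closest statistical results are those of Sadhanala, Wang and Tibshirani [10] for grids and Green, Balakrishnan and Tibshirani [11] for neighborhood graphs. They prove that Laplacian smoothing is optimal for average risk over first-order Sobolev classes below dimension four, and optimal up to a logarithmic factor in dimension four. They give evidence that it is suboptimal in higher dimensions. The special role of dimension four is their observation, and our upper bound in Theorem 3 uses the same eigenvalue sum.

Our lower bounds concern worst-class risk and second-order smoothness. They hold for every weighted directed graph, including one chosen with knowledge of the truth. We know of no earlier bound of this kind.

## 3 Basics of the Diffusion Model

**Notations.** There are $K\ge2$ classes $y\in\mathcal Y$. Class $y$ has $n_y$ independent samples from $P_y=\mathcal N(\mu_y,I_d)$, with sample mean $\bar x_y$. Put $v_y=d/n_y=\mathbb E\|\bar x_y-\mu_y\|^2$. Matrices act on the class index, so $(W\mu)_y=\sum_jW_{yj}\mu_j$.

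A *Laplacian* is a matrix with nonpositive off-diagonal entries and zero row sums. It need not be symmetric. If $\Lambda$ is a Laplacian, then $(I+\Lambda)^{-1}$ is row-stochastic. To see this, write $\Lambda=c(I-P)$ with $P$ stochastic and expand the inverse as a geometric series.

### 3.1 Forward and Backward Processes

Fix noise levels $0=t_0<t_1<\dots<t_N$. Let $\gamma_k=t_k-t_{k-1}$ and $\sigma_k^2=1-e^{-2t_k}$. The forward process maps $x_0$ to $x=e^{-t_k}x_0+\sigma_k\xi$, where $\xi$ is standard Gaussian. The score of class $y$ at level $k$ is $-x+e^{-t_k}\mu_y$.

We write each network as $s_y(x,k)=-x+r_y(x,k)$. Except in Proposition 1, we use *intercept networks*, for which $r_y(x,k)=c_{yk}$ is an unconstrained vector in $\mathbb R^d$.

Samples are generated by the DDPM update [12]. With independent standard Gaussians $Z,Z_0,\dots,Z_N$, set

$$
\begin{aligned}
Y_N&=r_y(Z,N)+Z_N,\\
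Y_{k-1}&=e^{-\gamma_k}Y_k+(e^{\gamma_k}-e^{-\gamma_k})\,r_y(Y_k,k)+\sqrt{1-e^{-2\gamma_k}}\,Z_{k-1}.
\end{aligned}\tag{1}
$$

Let $q_y$ be the law of $Y_0$. We use (1) in place of the exponential integrator of [1] because, given the true score, it returns $P_y$ exactly. All error below is therefore statistical.

### 3.2 Training via Denoising Score Matching

Let $\hat{\mathbb E}_{yk}$ denote the average over the samples of class $y$ and the noise $\xi$ at level $k$. Given weights $\lambda_k>0$, the denoising loss is

$$
\mathcal L^y=\tfrac12\sum_k\lambda_k\hat{\mathbb E}_{yk}\|s_y(x,k)+\xi/\sigma_k\|^2 .
$$

We call $2\,\mathbb E\,D_{KL}(P_y\|q_y)$ the *error* of class $y$. The expectation is over the training data, and the factor $2$ only simplifies formulas.

## 4 Long-Tailed Learning

### 4.1 The Mutual Learning Game

**Definition 1 (Design).** A design consists of weights $\beta_y\ge0$, a stochastic matrix $Q$, and a schedule $\lambda_k>0$, $\omega_k\ge0$ on any noise grid. It may depend on the means and sample sizes, but not on the samples. Player $y$ minimizes

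$$
\mathcal L^y+\frac{\beta_y}{2}\sum_k\omega_k\sum_jQ_{yj}\,\hat{\mathbb E}_{yk}\|s_y(x,k)-s_j(x,k)\|^2. \tag{2}
$$

In [1], all classes use the same $\beta$ and the same row of $Q$.

For a stochastic matrix $W$, define

$$
R_y(W)=\|(W\mu)_y-\mu_y\|^2+\sum_jW_{yj}^2v_j,\qquad R(W)=\max_yR_y(W). \tag{3}
$$

Let $\nu_k=e^{-2t_{k-1}}-e^{-2t_k}$ for $k<N$, and let $\nu_N=e^{-2t_{N-1}}$. These weights sum to one.

**Lemma 1 (Equilibrium).** *Let $\Lambda=\mathrm{diag}(\beta_y)(I-Q)$, and set*

$$
W_k=\Big(I+\frac{\omega_k}{\lambda_k}\Lambda\Big)^{-1},\qquad \bar W=\sum_k\nu_kW_k .
$$

*The game has a unique Nash equilibrium, and individual gradient descent with a small constant step converges to it. At equilibrium, $q_y=\mathcal N((\bar W\bar x)_y,I_d)$ and class $y$ has error $R_y(\bar W)$.*

### 4.2 Benchmarks

Separate training is the case $\beta_y=0$. In *distillation*, all classes are first trained separately and frozen. A new network for class $y$ then minimizes its squared disagreement with the frozen networks, its own included, using probability weights $w_{yj}$. It generates $\mathcal N((w\bar x)_y,I_d)$. Define

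$$
R_{\rm sep}=\max_yv_y,\qquad R_{\rm dist}=\min_{w\text{ stochastic}}R(w),\qquad R_{\rm Nash}=\inf_{\text{designs}}R(\bar W).
$$

Since $\bar W$ is stochastic, $0<R_{\rm dist}\le R_{\rm Nash}\le R_{\rm sep}$.

## 5 Main Results

Theorems 1–4 concern the Gaussian classes and intercept networks of Section 3.

**Theorem 1 (Upper bound).** *For all means and sample sizes,*

$$
R_{\rm Nash}\le2\sqrt{R_{\rm sep}R_{\rm dist}} .
$$

*This bound is met by a design with a common $\beta$ and $\omega_k=\lambda_k$. There is also a design under which every class $y$ has error at most $\min\{v_y,\,4\sqrt{R_{\rm sep}R_{\rm dist}}\}$.*

**Theorem 2 (Matching lower bound).** *Fix an integer $n\ge1$, an exponent $\alpha>0$, and $0<b\le1/100$. Let $d=\lceil b^{-3}\rceil$, and let $n_y=\lfloor n(K/y)^\alpha\rfloor$ for $y=1,\dots,K$. For all sufficiently large $K$, there are means such that*

$$
R_{\rm dist}\le(1+b)\,b^2R_{\rm sep},\qquad R_{\rm Nash}\ge2(1-6\sqrt b)\,b\,R_{\rm sep}.
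$$

*In particular, $R_{\rm Nash}\ge2(1-7\sqrt b)\sqrt{R_{\rm sep}R_{\rm dist}}$.*

Theorem 2 uses very many classes. The next result shows a polynomial loss in fixed dimension.

**Assumption 1 (Smooth attributes).** The classes form the grid $(M^{-1}\mathbb Z/\mathbb Z)^D$ in the torus $\mathbb T^D$, with $M\ge3$, $K=M^D$ and $d\ge2D$. Write $|\cdot|$ for the sup-distance to $0$ on the torus. Every class has $n_y\ge n\ge1$. The *tail classes*, those with $|y|\le1/4$, have $n_y\le\kappa n$. Finally, $u:=\sqrt n\,K^{-2/D}\le1$.

Let $\mathcal F$ be the set of $C^2$ maps $\mu:\mathbb T^D\to\mathbb R^d$ whose second derivative in every unit direction has norm at most $1$. The class means are $\mu_y=\mu(y)$.

**Theorem 3 (Critical dimension).** *Under Assumption 1, the following hold with constants depending only on $D,d,\kappa$.*

*(a) The minimax worst-class error over $\mathcal F$, among all estimators of the class distributions, has order*

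$$
n^{-1}u^{2D/(D+4)}=(nK)^{-4/(D+4)}.
$$

*Distillation attains this order.*

*(b) The best equilibrium satisfies*

$$
\inf_{\rm designs}\ \sup_{\mu\in\mathcal F}R(\bar W)\asymp\frac1n\cdot
\begin{cases}
u^{2D/(D+4)},&D\le3,\\
u\sqrt{\log(e/u)},&D=4,\\
u,&D\ge5.
\end{cases}
$$

*For $D\ge4$, a single $\mu\in\mathcal F$ gives the lower bound for all designs.*

Now allow $\beta_y$ and $Q$ in (2) to depend on the level $k$. Let $R_{\rm rot}$ be the infimum of the worst-class equilibrium error over these *rotating designs*.

**Theorem 4 (Rotating teachers).** *For all means and sample sizes,*

$$
R_{\rm dist}\le R_{\rm rot}\le8\Big(2+\log\frac{R_{\rm sep}}{R_{\rm dist}}\Big)R_{\rm dist}.
$$

Our last result transfers the lower bounds to larger networks. Let $r_y$ range over a finite-dimensional linear space $V_y$ of functions that are Lipschitz in $x$. Assume that $V_y$ contains all functions of $k$ alone. This covers the class-specific frozen ReLU features of [1], once the skip connection $-x$ and the intercepts are added and the norm constraint is dropped.

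**Proposition 1 (Random features).** *Fix the spaces $V_y$, an instance $(\mu_y,n_y)$, and a design as in Definition 1. Train on $\tau n_y$ samples from $P_y^\tau=\mathcal N(\mu_y/\sqrt\tau,I_d)$, with one noise draw per sample and level, as in [1]. As $\tau\to\infty$, the equilibrium exists and is unique with probability tending to one. Whichever networks are used on the remaining event,*

$$
\liminf_{\tau\to\infty}\ 2\tau\,\mathbb E\,D_{KL}(P_y^\tau\|q_y)\ge R_y(\bar W)\qquad\text{for every }y.
$$

This rescaling divides every quantity in (3) by exactly $\tau$. Hence, for each fixed design, the gaps to the intercept-network benchmarks in Theorems 2 and 3 persist in the limit.

### 5.1 Proof sketch

Complete proofs are in the appendices. A row of $(I+\Lambda)^{-1}$ is the law of the endpoint of a stopped random walk on the classes. If the walk stops with probability $a$ at each step, a tail class keeps variance at least $a^2R_{\rm sep}$. The walk takes about $1/a$ steps, and each may add bias $\sqrt{R_{\rm dist}}$. Balancing $a^2R_{\rm sep}$ against $R_{\rm dist}/a^2$ gives Theorem 1.

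The lower bounds must exclude every other design. We first remove the schedule.

**Lemma 2 (Schedules add nothing).** *For every design, $\bar W=(I+\Lambda')^{-1}$ for some Laplacian $\Lambda'$.*

We then apply a maximum principle to the class whose expected output is farthest from the origin. All of its teachers pull it inwards, so their biases cannot cancel.

**Lemma 3 (Extremal class).** *Let $W=(I+\Lambda)^{-1}$ for a Laplacian $\Lambda$. Put $\epsilon^2=R(W)$ and $L=\max_y\|\mu_y\|$, and let $\Delta>2\epsilon$. Suppose that every $y$ with $\|\mu_y\|\ge L-2\epsilon$ satisfies $v_y\ge v_0$ and $\|\mu_y-\mu_j\|\ge\Delta$ for all $j\ne y$. Then, for some $\ell\ge0$,*

$$
\epsilon^2\ge\ell^2\,\frac{(\Delta-2\epsilon)^4}{4L^2}+\frac{v_0}{(1+\ell)^2}. \tag{4}
$$

Theorem 2 applies (4) to a hypercube, and Theorem 3 applies it to a torus. The logarithm at $D=4$ needs an additional argument across scales.

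### 5.2 Interpretation and Implications for Long-Tailed Learning

If distillation reduces the worst-class error by a large factor $G$, tuned mutual learning guarantees a reduction by $\sqrt G/2$, and asymptotically no more. For example, with twelve attributes and fixed $n$, distillation has error of order $K^{-1/4}$, while the best equilibrium has order $K^{-1/6}$.

Within our model, this addresses the three questions of [1]. Theorems 1–3 quantify the effect of $Q$. Lemma 2 shows that a shared schedule adds nothing once teachers and weights may depend on the class. The second part of Theorem 1 shows that head classes can be protected at the cost of a factor of two in the bound.

## 6 Discussion

**Choice of teachers.** The construction for Theorem 4 makes a tail class a pure teacher, with $\beta_y=0$, on a small share of the noise levels. Its score is noisy at those levels, but they have little weight in the sampler. Every teaching chain then has length one. We do not know whether the logarithm in Theorem 4 is necessary.

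**Non-Gaussian classes.** Suppose $P_y$ has mean $\mu_y$, identity covariance, and finite divergence from $\mathcal N(\mu_y,I_d)$. Then

$$
D_{KL}(P_y\|\mathcal N(f,I_d))=D_{KL}(P_y\|\mathcal N(\mu_y,I_d))+\tfrac12\|f-\mu_y\|^2 .
$$

So Theorems 1, 2 and 4 hold for the excess over the approximation error of intercept networks. This includes smooth compactly supported classes with identity covariance.

**Limitations.** The results concern equilibria and do not cover early-stopped iterates. The lower bounds do not cover designs fitted to the samples, or schedules whose shape varies by class. The designs in Theorems 1 and 4 are built from good distillation weights, which we do not show how to learn. Proposition 1 is asymptotic for each fixed design and architecture, and it transfers only lower bounds.

## References

[1] Anonymous. Principled long-tailed generative modeling via diffusion models. Manuscript.

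[2] Y. Qin, H. Zheng, J. Yao, M. Zhou, and Y. Zhang. Class-balancing diffusion models. *CVPR*, 2023.

[3] F. Nicoletti, C. Ma, E. Ventura, L. Saglietti, and S. Sarao Mannelli. The interplay of data structure and imbalance in the learning dynamics of diffusion models. arXiv:2605.06367, 2026.

[4] G. Hinton, O. Vinyals, and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

[5] Y. Zhang, T. Xiang, T. Hospedales, and H. Lu. Deep mutual learning. *CVPR*, 2018.

[6] L. Q. Fang et al. Convergence theory of knowledge distillation in asynchronous P2P gossip learning network. arXiv:2609.01952, 2026.

[7] N. Friedkin and E. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 1990.

[8] P. Vanhaesebrouck, A. Bellet, and M. Tommasi. Decentralized collaborative learning of personalized models over networks. *AISTATS*, 2017.

[9] D. Bindel, J. Kleinberg, and S. Oren. How bad is forming your own opinion? *Games and Economic Behavior*, 2015.

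[10] V. Sadhanala, Y.-X. Wang, and R. Tibshirani. Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers. arXiv:1605.08400, 2016.

[11] A. Green, S. Balakrishnan, and R. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529, 2021.

[12] J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

[13] R. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions: Theory and Applications*. De Gruyter, 2012.

[14] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 1957.

## A Structure of the Equilibrium

### A.1 Proof of Lemma 1

Each loss is strictly convex in the player's own intercepts, and $\hat{\mathbb E}_{yk}[x-\xi/\sigma_k]=e^{-t_k}\bar x_y$. The equilibrium conditions are therefore

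$$
(\lambda_kI+\omega_k\Lambda)\,c_{\cdot k}=\lambda_ke^{-t_k}\bar x .
$$

Their unique solution is $c_{\cdot k}=e^{-t_k}W_k\bar x$.

A gradient step of size $\eta$ multiplies the deviation from this solution by $I-\eta(\lambda_kI+\omega_k\Lambda)$. For small $\eta$, this matrix is nonnegative with row sums $1-\eta\lambda_k<1$. So the iteration converges.

Unrolling (1) gives

$$
Y_0=G+e^{-t_N}r_y(Z,N)+\sum_{k=1}^Ne^{t_k}\big(e^{-2t_{k-1}}-e^{-2t_k}\big)r_y(Y_k,k), \tag{5}
$$

where $G$ is a linear function of $Z_0,\dots,Z_N$ with law $\mathcal N(0,I_d)$. For intercept networks,

$$
Y_0=G+\sum_k\nu_ke^{t_k}c_{yk}=G+(\bar W\bar x)_y .
$$

Thus $2D_{KL}(P_y\|q_y)=\|(\bar W\bar x)_y-\mu_y\|^2$, whose expectation is $R_y(\bar W)$. ∎

The same proof applies to rotating designs, with $W_k=(I+\Lambda_k)^{-1}$ for arbitrary Laplacians $\Lambda_k$.

### A.2 Proof of Lemma 2

The argument is the rational case of the duality between Stieltjes functions and complete Bernstein functions [13].

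Let $F(z)=\sum_k\nu_k/(1+z\omega_k/\lambda_k)$, so that $\bar W=F(\Lambda)$. If all $\omega_k$ vanish, take $\Lambda'=0$.

Otherwise $\operatorname{Im}F(z)<0$ whenever $\operatorname{Im}z>0$. Hence $1/F$ is a real rational function that maps the upper half-plane into itself. Such a function has only real simple poles, with negative residues, and its polynomial part is affine with nonnegative slope. The poles are negative because $F>0$ on $[0,\infty)$. Since $F(0)=1$,

$$
\frac1{F(z)}=1+c_0z+\sum_ic_i\Big(1-\frac1{1+z/p_i}\Big),\qquad c_0,c_i\ge0,\quad p_i>0 .
$$

The eigenvalues of $\Lambda$ have nonnegative real part by Gershgorin's theorem, so we may substitute $\Lambda$ for $z$. This gives $\bar W^{-1}=I+\Lambda'$, where

$$
\Lambda'=c_0\Lambda+\sum_ic_i\big(I-(I+\Lambda/p_i)^{-1}\big).
$$

Each summand is a Laplacian. ∎

### A.3 Proof of Lemma 3

Let $g=W\mu$. For every $j$ we have $\|g_j-\mu_j\|\le\epsilon$ and $\|g_j\|\le L$. Choose $y$ to maximize $\|g_y\|$. Then $\|g_y\|\ge L-\epsilon$, so $\|\mu_y\|\ge L-2\epsilon$ and the hypothesis applies to $y$.

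For $j\ne y$,

$$
2\langle g_y-g_j,g_y\rangle=\|g_y-g_j\|^2+\|g_y\|^2-\|g_j\|^2\ge(\Delta-2\epsilon)^2 .
$$

Put $\ell=\Lambda_{yy}=\sum_{j\ne y}|\Lambda_{yj}|$. Row $y$ of $(I+\Lambda)g=\mu$ reads

$$
\mu_y-g_y=\sum_{j\ne y}|\Lambda_{yj}|(g_y-g_j).
$$

Taking the inner product with $g_y$ gives $\|\mu_y-g_y\|\ge\ell(\Delta-2\epsilon)^2/(2L)$.

Entry $(y,y)$ of $(I+\Lambda)W=I$ gives

$$
(1+\ell)W_{yy}=1+\sum_{j\ne y}|\Lambda_{yj}|W_{jy}\ge1 .
$$

Substituting both bounds into (3) proves (4). ∎

## B The Square-Root Law

### B.1 Proof of Theorem 1

Write $v=R_{\rm sep}$, let $w$ attain $R_{\rm dist}$, and define $a\in(0,1]$ by $R_{\rm dist}=a^4v$. Take $Q=w$ and $\omega_k=\lambda_k$. Given a set $H$ of classes, let $a_y=1$ on $H$ and $a_y=a$ elsewhere, and set $\beta_y=1/a_y-1$.

The generated means $f=\bar W\bar x$ satisfy $f_y=a_y\bar x_y+(1-a_y)(wf)_y$. Put $\zeta_y=\bar x_y-\mu_y$ and $e_y=f_y-\mu_y-a_y\zeta_y$. Then

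$$
e_y=(1-a_y)\Big[(w\mu-\mu)_y+\sum_jw_{yj}a_j\zeta_j+(we)_y\Big]. \tag{6}
$$

**First claim.** Take $H=\emptyset$. The first term in the bracket has norm at most $a^2\sqrt v$. The second is centered and has $L^2$ norm at most $a^3\sqrt v$. Treat the mean and the centered part of (6) separately, and take the maximum over $y$ in each. This gives

$$
\|\mathbb Ee_y\|\le(1-a)a\sqrt v,\qquad \|e_y-\mathbb Ee_y\|_{L^2}\le(1-a)a^2\sqrt v .
$$

With $\bar a=1-a$, it follows that

$$
R_y(\bar W)\le a^2v\big[\bar a^2+(1+a\bar a)^2\big]\le a^2v\big[1+(a+\bar a)^2\big]=2a^2v .
$$

Since $a^2v=\sqrt{R_{\rm sep}R_{\rm dist}}$, the first claim follows.

**Second claim.** Take $H=\{y:v_y\le4a^2v\}$. Classes in $H$ have error exactly $v_y$. Because $a_j\le1$, the first two terms in the bracket of (6) together have $L^2$ norm at most $\sqrt{R_y(w)}\le a^2\sqrt v$. Hence $\max_y\|e_y\|_{L^2}\le a\sqrt v$. A class outside $H$ therefore has error at most $(2a\sqrt v)^2=4a^2v<v_y$. ∎

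### B.2 Proof of Theorem 2

Take $K\ge2^d+d$ so large that the last $2^d$ classes all have $n_y=n$. Put

$$
v=d/n=R_{\rm sep},\qquad \Delta=b\sqrt{vd},\qquad L=\Delta\sqrt d/2 .
$$

Give these classes the means $\{\pm\Delta/2\}^d$, which have norm $L\ge\Delta$. Give every other class mean $0$.

**Distillation.** A vertex class averages its $d$ neighbors in the cube. Their average mean is $(1-2/d)\mu_y$, so the bias has norm $2L/d=b\sqrt v$. The variance is $v/d\le b^3v$. A class at the origin averages $d$ classes at the origin and has error at most $v/d$. Thus $R_{\rm dist}\le(1+b)b^2v$.

**Equilibria.** Fix a design and put $\epsilon^2=R(\bar W)$. We may assume $\epsilon^2\le v$, since otherwise the claimed bound holds. Then

$$
\frac{2\epsilon}{\Delta}\le\frac2{b\sqrt d}\le2\sqrt b<1 .
$$

Only vertex classes have norm at least $L-2\epsilon$, and each is at distance at least $\Delta$ from every other class. Lemmas 2 and 3 give, for some $\ell\ge0$,

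$$
\epsilon^2/v\ge\ell^2b^2(1-2\sqrt b)^4+(1+\ell)^{-2}.
$$

If $(1+\ell)^{-2}\ge2b$, we are done. Otherwise $\ell/(1+\ell)>1-\sqrt{2b}$, and the arithmetic–geometric mean inequality gives

$$
\epsilon^2/v\ge2b(1-2\sqrt b)^2(1-\sqrt{2b})\ge2b(1-6\sqrt b).
$$

The last assertion of the theorem follows from $(1-6\sqrt b)/\sqrt{1+b}\ge1-7\sqrt b$. ∎

## C Proof of Theorem 3

Throughout this appendix, $u=\sqrt n/M^2$, and constants depend only on $D,d,\kappa$.

### C.1 The minimax rate

This is the standard kernel and two-point argument [14]. Let $h=(nK)^{-1/(D+4)}$. Since $u\le1$, we have $1/M\le h\le1$.

Let class $y$ distill uniformly from $\{j:|j-y|\le h/4\}$. This set is symmetric about $y$ and has $\gtrsim(hM)^D$ elements. The error is therefore $\lesssim h^4+1/(n(hM)^D)\asymp h^4$.

For the lower bound, fix a smooth $\psi:\mathbb R^D\to\mathbb R^d$ supported in $[-1/4,1/4]^D$ with $\|\psi(0)\|=1$. Compare $\mu\equiv0$ with $\mu(z)=ch^2\psi(z/h)$. For a small constant $c$, both belong to $\mathcal F$. They differ on $\lesssim(hM)^D$ classes, all in the tail. So the KL divergence between the two laws of the data is $\lesssim c^2nh^4(hM)^D=c^2$.

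The two laws of class $0$ are at total variation distance $\gtrsim ch^2$. For small $c$, Le Cam's two-point bound shows that any estimator has expected total variation error $\gtrsim h^2$ under one of them. Pinsker's and Jensen's inequalities then give error $\gtrsim h^4$.

This proves (a), and also the lower bound in (b) for $D\le3$.

### C.2 Upper bounds for equilibria

Let $Q$ be the simple random walk on the grid. Take $\omega_k=\lambda_k$ and a common $\beta\in[1,M^2]$, so that $\bar W=W=(I+\beta(I-Q))^{-1}$.

Since $W\mu-\mu=\beta W(Q-I)\mu$, each bias has norm at most $\beta/(2M^2)$.

For integer frequencies $p\in(-M/2,M/2]^D$, the eigenvalues of $I-Q$ are

$$
\frac1D\sum_i\big(1-\cos(2\pi p_i/M)\big)\gtrsim\|p\|_\infty^2/M^2 .
$$

By symmetry and translation invariance, $\sum_jW_{yj}^2=K^{-1}\operatorname{tr}W^2$. Grouping frequencies by $i=\|p\|_\infty$ and splitting the sum at $i=M/\sqrt\beta$ gives

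$$
\sum_jW_{yj}^2\lesssim\frac1K\Big(1+\sum_{i=1}^M\frac{i^{D-1}}{(1+\beta i^2/M^2)^2}\Big)\lesssim
V(\beta):=\begin{cases}\beta^{-D/2},&D\le3,\\ \beta^{-2}\log(e\beta),&D=4,\\ \beta^{-2},&D\ge5.\end{cases}
$$

Hence $nR(W)\lesssim\beta^2u^2+V(\beta)$. In the three cases, choose respectively

$$
\beta=u^{-4/(D+4)},\qquad \beta=u^{-1/2}\log^{1/4}(e/u),\qquad \beta=u^{-1/2}.
$$

Each choice lies in $[1,1/u]\subseteq[1,M^2]$ and gives the stated rate.

### C.3 The lower bound $u/n$

Take

$$
\mu(z)=\frac1{4\pi^2}(\cos2\pi z_i,\ \sin2\pi z_i)_{i\le D},
$$

padded with zeros. This map belongs to $\mathcal F$, has constant norm $L_0=\sqrt D/(4\pi^2)$, and satisfies

$$
\|\mu(z)-\mu(z')\|\ge|z-z'|/\pi^2. \tag{7}
$$

Fix a design. By Lemma 2, write $W=\bar W=(I+\Lambda)^{-1}$ for a Laplacian $\Lambda$, and put $\epsilon^2=R(W)$.

Translating all means does not change (3). We apply Lemma 3 to the means $\mu_y+\mu_0$, with $L=2L_0$ and $\Delta=1/(\pi^2M)$. Observe that

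$$
\|\mu_y+\mu_0\|^2=L^2-\|\mu_y-\mu_0\|^2 .
$$

By (7), there is a constant $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, every class with $\|\mu_y+\mu_0\|\ge L-2\epsilon$ is a tail class.

If $\epsilon\ge\min\{\epsilon_0,\Delta/4\}$, then $\epsilon^2\gtrsim M^{-2}\ge u/n$. Otherwise Lemma 3 applies with $v_0=d/(\kappa n)$ and gives

$$
n\epsilon^2\gtrsim\ell^2u^2+(1+\ell)^{-2}\gtrsim u .
$$

For the last step, use $u\le1$ when $\ell\le1$, and the arithmetic–geometric mean inequality when $\ell>1$. In all cases,

$$
\epsilon^2\gtrsim u/n. \tag{8}
$$

This completes the case $D\ge5$.

### C.4 The logarithm in dimension four

Keep $\mu$, $W$, $\Lambda$ and $\epsilon$ from C.3, without the translation. By (8), we may assume that $u$ is below a small constant. We may also assume $\epsilon^2\le\sqrt u/n$, because $\sqrt u\gtrsim u\sqrt{\log(e/u)}$. Together with (8), this gives

$$
\epsilon\le u^{1/4},\qquad \frac1{\epsilon M^2}\lesssim\sqrt u. \tag{9}
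$$

**Step 1: the rows of $W$ carry mass at every scale.** For $0<h\le1$, let $P=(I+h\Lambda)^{-1}$. Direct calculation gives

$$
I-P=hP\Lambda,\qquad W(P-I)=hP(W-I),\qquad W=hP+(1-h)WP .
$$

In particular, $W\ge hP$ entrywise.

Let $g=W\mu$ and $\phi_y=\|g_y\|^2$. Then $\phi_y\in[L_0^2-2L_0\epsilon,\,L_0^2]$, and each entry of $\Lambda g=\mu-g$ has norm at most $\epsilon$.

Draw a class $U$ from row $0$ of $W$, and then draw $J$ from row $U$ of $P$. The first two identities give

$$
\mathbb E\|g_J-g_U\|^2=\big(W(P-I)\phi\big)_0+2\,\mathbb E\big\langle g_U,((I-P)g)_U\big\rangle\le4L_0h\epsilon .
$$

Also,

$$
\mathbb E\|\mu_U-\mu_0\|^2=2\langle\mu_0,\mu_0-g_0\rangle\le2L_0\epsilon .
$$

Suppose $h\ge\epsilon$. By (7) and $\|g_y-\mu_y\|\le\epsilon$, we obtain $\mathbb E|J-U|^2\lesssim h\epsilon$ and $\mathbb E|U|^2\lesssim\epsilon$. For a sufficiently large constant $C_1$, define

$$
A_h(y)=\{j:\ |j|\le1/4,\ |j-y|\le C_1\sqrt{h\epsilon}\}.
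$$

Since $\epsilon$ is small, Markov's inequality gives $\mathbb P(J\in A_h(U))\ge1/2$. Using $W\ge hP$, we conclude that

$$
\mathbb E\sum_{j\in A_h(U)}W_{Uj}\ge h/2. \tag{10}
$$

**Step 2: sum over scales.** Let $\mathcal H$ be the set of numbers $2^{-i}$ in $[\max\{\epsilon,1/(\epsilon M^2)\},1]$, and let $m=|\mathcal H|$. By (9), $m\gtrsim\log(e/u)$. For $h\in\mathcal H$, the set $A_h(y)$ has $\lesssim(h\epsilon M^2)^2$ elements, because $D=4$.

Put $f_y=\sum_{h\in\mathcal H}h^{-1}\mathbf 1_{A_h(y)}$. A sum of distinct powers of two is at most twice its largest term. Therefore

$$
\sum_jf_y(j)^2\le4\sum_{h\in\mathcal H}h^{-2}\,\#A_h(y)\lesssim m\epsilon^2M^4 .
$$

Each $f_y$ is supported on tail classes, and (3) gives $\sum_{|j|\le1/4}W_{yj}^2\lesssim n\epsilon^2$. The law of $U$ does not depend on $h$, so (10) and Cauchy–Schwarz yield

$$
\frac m2\le\mathbb E\sum_jW_{Uj}f_U(j)\lesssim\sqrt{mn}\,\epsilon^2M^2 .
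$$

Thus $\epsilon^2\gtrsim\sqrt m\,u/n$, as required. ∎

## D Proof of Theorem 4

The lower bound holds because $\sum_k\nu_kW_k$ is stochastic. For the upper bound, let $w$ attain $R_{\rm dist}=\epsilon^2$, write $v=R_{\rm sep}$, and set

$$
C=2\sqrt{\log(e\sqrt v/\epsilon)}\ge2,\qquad \delta=e^{-C^2/4}=\frac{\epsilon}{e\sqrt v},\qquad x_j=\frac{\epsilon}{\sqrt{v_j}} .
$$

Form a random set $S$ of teachers by including each $j$ independently with probability $p_j=\min\{1,Cx_j\}$.

**Step 1: enough teachers are available.** Fix $y$ and $A\subseteq\mathcal Y\setminus\{y\}$, and put $m=\sum_{j\in A}w_{yj}\le1$. We claim that

$$
\mathbb P(S\cap A\ne\emptyset)\ge(1-\delta)m. \tag{11}
$$

This is immediate if $p_j=1$ for some $j\in A$. Otherwise $x_j<1/C$ on $A$. Since $\sum_jw_{yj}^2v_j\le\epsilon^2$, Cauchy–Schwarz gives $m^2\le\sum_{j\in A}x_j^2$. Hence

$$
\sum_{j\in A}p_j=C\sum_{j\in A}x_j\ge\max\{Cm,\,C^2m^2\}.
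$$

If $m\le1/2$, the probability in (11) is at least $1-e^{-2m}\ge m$. If $m>1/2$, it is at least $1-\delta$. This proves (11).

**Step 2: assign students to teachers.** We use the supply–demand theorem [15]. It states that demands in a finite bipartite network can be met if the total demand of every set is at most the total supply adjacent to that set.

Let each possible value of $S\setminus\{y\}$ have supply equal to its probability, and let it be adjacent to its elements. Give each $j\ne y$ demand $(1-\delta)w_{yj}$. By (11), there are weights $\pi_{yj}\ge0$, depending only on $S\setminus\{y\}$ and supported on that set, such that

$$
\sum_j\pi_{yj}\le1,\qquad \mathbb E\pi_{yj}=(1-\delta)w_{yj}\quad(j\ne y).
$$

Define a stochastic matrix $W^S$ as follows. For $y\in S$, row $y$ is the point mass at $y$. For $y\notin S$, it has off-diagonal entries $\pi_{yj}$ and its remaining mass on the diagonal.

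By independence, row $y$ of $\mathbb EW^S$ mixes row $y$ of $w$, with weight $(1-p_y)(1-\delta)$, and the point mass at $y$. The triangle inequality in $L^2$ gives

$$
\sqrt{R_y(\mathbb EW^S)}\le\epsilon+(p_y+\delta)\sqrt{v_y}\le(1+C+1/e)\,\epsilon\le2C\epsilon. \tag{12}
$$

**Step 3: realize the average with noise levels.** Fix $0<\theta<1$. Let $\Lambda^S$ be the Laplacian whose rows in $S$ vanish and whose other off-diagonal entries are

$$
\Lambda^S_{yj}=-\frac{\theta\pi_{yj}}{1-\theta\sum_i\pi_{yi}} .
$$

Since $\pi_{y\cdot}$ is supported on $S$, multiplying out shows that $(I+\Lambda^S)^{-1}=(1-\theta)I+\theta W^S$.

Every positive probability vector occurs as $(\nu_k)$: take $e^{-2t_k}=1-\sum_{i\le k}\nu_i$ for $k<N$, and any $t_N>t_{N-1}$. Use one level for each set $S$ of positive probability, with that probability as its weight and with Laplacian $\Lambda^S$. The resulting deterministic design has

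$$
\bar W=(1-\theta)I+\theta\,\mathbb EW^S .
$$

Letting $\theta\to1$ and applying (12) gives $R_{\rm rot}\le4C^2\epsilon^2=8(2+\log(v/\epsilon^2))\,\epsilon^2$. ∎

## E Proof of Proposition 1

Choose a basis of each $V_y$, and let $\theta$ collect all the coefficients. The losses are convex quadratics in each player's own coefficients. So the equilibria are the solutions of a square linear system $H_\tau\theta=b_\tau$.

**Step 1: the equilibrium is unique and small.** By the law of large numbers, $H_\tau\to H$ in probability. Here $H$ is obtained by replacing each $\hat{\mathbb E}_{yk}$ with expectation under $\mathcal N(0,I_d)$.

Let $\|r\|_\lambda^2=\sum_k\lambda_k\mathbb E\|r(Z,k)\|^2$, and define $\|r\|_\omega$ likewise. If $H\theta=0$, testing player $y$'s equation against $r_y$ gives

$$
\|r_y\|_\lambda^2+\beta_y\|r_y\|_\omega^2=\beta_y\sum_jQ_{yj}\langle r_y,r_j\rangle_\omega .
$$

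For a class that maximizes $\|r_y\|_\omega$, this forces $r_y=0$. Then every $\|r_j\|_\omega$ is zero, and the same identity gives $r_j=0$ for all $j$. Hence $H$ is invertible.

The entries of $b_\tau$ have the form $\sum_k\lambda_k\hat{\mathbb E}_{yk}\langle\varphi(x,k),\,x-\xi/\sigma_k\rangle$ for basis functions $\varphi$. Since

$$
\mathbb E[x-\xi/\sigma_k\mid x]=e^{-t_k}\mu_y/\sqrt\tau ,
$$

they have mean $O(\tau^{-1/2})$ and variance $O(\tau^{-1})$. So the equilibrium exists and is unique with probability tending to one, and $\theta=O_P(\tau^{-1/2})$.

**Step 2: the intercept equations.** Let $\bar\xi_{yk}$ be the average noise draw of class $y$ at level $k$. Put $\bar r_{jk}=\mathbb E_Z\,r_j(Z,k)$ and

$$
z_{yk}=\hat{\mathbb E}_{yk}[x-\xi/\sigma_k]=e^{-t_k}\bar x_y+(\sigma_k-\sigma_k^{-1})\bar\xi_{yk}.
$$

By Step 1 and the law of large numbers, $\hat{\mathbb E}_{yk}r_j=\bar r_{jk}+o_P(\tau^{-1/2})$ for all $y,j,k$. The first-order conditions in the intercept directions therefore give

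$$
\bar r_{\cdot k}=W_kz_{\cdot k}+o_P(\tau^{-1/2}). \tag{13}
$$

**Step 3: the sampler.** Condition on the training data, and suppose $\|\theta\|\le1$. Each $Y_k$ is within $O(\|\theta\|)$ in $L^2$ of its value at $\theta=0$, which is standard Gaussian. Each $r_y(\cdot,k)$ is $O(\|\theta\|)$-Lipschitz. By (5), the mean of $q_y$ is

$$
m_y=\sum_k\nu_ke^{t_k}\bar r_{yk}+O(\|\theta\|^2). \tag{14}
$$

Equation (5) also shows that $Y_0$ is a $(1+O(\|\theta\|))$-Lipschitz function of $(Z,Z_0,\dots,Z_N)$. Gaussian concentration gives, for every $h\in\mathbb R^d$,

$$
\log\mathbb E\,e^{\langle h,Y_0-m_y\rangle}\le(1+O(\|\theta\|))\,\|h\|^2/2 .
$$

Apply the variational inequality $D_{KL}(P\|q)\ge\mathbb E_Pf-\log\mathbb E_qe^f$ with $f=\langle h,\cdot\rangle$, and optimize over $h$. Together with (13) and (14), this yields

$$
2\tau D_{KL}(P_y^\tau\|q_y)\ge(1-o_P(1))\,\|X_\tau+o_P(1)\|^2,
$$

where

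$$
X_\tau=\sqrt\tau\sum_k\nu_ke^{t_k}(W_kz_{\cdot k})_y-\mu_y .
$$

The variable $X_\tau$ equals $(\bar W\sqrt\tau\,\bar x)_y-\mu_y$ plus an independent centered Gaussian coming from the noise draws. Its law does not depend on $\tau$, and $\mathbb E\|X_\tau\|^2\ge R_y(\bar W)$. The KL divergence is nonnegative on the exceptional event, so Fatou's lemma for convergence in distribution completes the proof. ∎
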